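\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\lm}{\lambda_{\mathrm{LM}}}
\newcommand{\boost}{\mathit{boost}}
\newcommand{\drop}{\mathit{drop}}

\title{A Short Convergence Proof for Subsampled Gauss-Newton\\
and Natural Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ren and Goldfarb that
Levenberg-Marquardt methods with subsampled Gauss-Newton or Fisher matrices
and full gradients drive the gradient to zero. The proof uses one inequality
for the predicted reduction twice: once to bound the damping parameter, and
once to bound the squared gradient norm at any iteration by a multiple of the
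decrease in the objective that is still to come. It needs no Cauchy-type
decrease lemma, no eigenvalue estimate for an inverse matrix, and no limit
along a subsequence.
\end{abstract}

\section{Introduction}

Gauss-Newton (GN) and natural gradient (NG) methods train a neural network by
replacing the Hessian of the loss with a positive semi-definite matrix
\cite{amari,martens}. When this matrix is estimated from a mini-batch it is
usually singular, so a multiple of the identity is added to it. In the
Levenberg-Marquardt (LM) approach \cite{more}, the multiple is adjusted
according to how well a quadratic model predicted the change in the loss.

Ren and Goldfarb \cite{rg} showed how to compute the resulting steps
efficiently. Their main theorem concerns the semi-stochastic version of the
method, in which only the curvature matrix is subsampled. It states that the
gradients tend to zero if the curvature matrices and the Hessian are bounded
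and the loss is bounded below. Their proof is modeled on that for
trust-region (TR) methods (e.g., see \cite{nw}). It rests on a Cauchy-type
lemma, which bounds the predicted reduction from below by a multiple of the
gradient norm times the TR radius.

\subsection{Our Contributions}

We prove Theorem 1 of \cite{rg} for the same algorithm and under the same
assumptions, without the TR part of the argument. The proof consists of one
identity and two chains of inequalities, and relies only on Taylor's theorem
and the convergence of bounded monotone sequences. It shows that at
\emph{every} iteration, whether the step is accepted or not, the gradient
$g_t$ satisfies
\[
    \|g_t\|^2 \le C \Big( f(\theta^{(t)}) - \lim_{k \to \infty} f(\theta^{(k)}) \Big)
\]
for an explicit constant $C$. Convergence of the whole sequence of gradients
is then immediate.

\subsection{Closely Related Work}

The closest proof, and the shortest earlier one that we know of, is that of
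\cite{rg}. From it we keep inequality (\ref{eq_pred}) below and the idea of
bounding the damping parameter in order to exclude an endless run of rejected
steps. Several related algorithms have been analyzed by other routes. Kanzow
and Steck \cite{ks} allow indefinite matrices and a gradient that is only
uniformly continuous, and prove a $\liminf$ statement that they then upgrade
to a limit. Bergou, Diouane and Kungurtsev \cite{bdk} and Curtis, Lubberts and
Robinson \cite{clr} start from a Cauchy decrease and count successful and
unsuccessful iterations, using a safeguard on the adaptive parameter that the
method of \cite{rg} does not have.

The individual devices that we use are known. Comparing both the decrease and
the gradient with the length of the step is the pattern of Attouch, Bolte and
Svaiter \cite{abs} and of Birgin et al.\ \cite{bgmst}. Cristofari
\cite[Lemmas 3 and 7]{cristofari} uses it in a form close to ours, for methods
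whose regularization parameter is bounded by design. A one-sided Taylor
estimate is used to bound the damping in \cite[Lemmas 3.5 and 3.6]{tsy}, and
a rejected iteration is compared with a neighboring accepted one in
\cite[Theorem 3.2]{bdk}. Our contribution is to arrange these devices so that
the remaining steps of the earlier proofs become unnecessary.

\section{Background}

\subsection{Curvature matrices}

Let $f = \frac{1}{N} \sum_{i=1}^N f_i : \mathbb{R}^n \to \mathbb{R}$ be a twice
differentiable loss, let $\theta^{(t)}$ be the $t$-th iterate, and let
$g_t = \nabla f(\theta^{(t)})$. All norms are Euclidean or spectral. For a
mini-batch $S^t \subseteq \{1, \dots, N\}$, the GN and NG methods use
\[
    B_t = \frac{1}{|S^t|} \sum_{i \in S^t} J_i^\top H_i J_i
    \qquad \text{and} \qquad
    B_t = \frac{1}{|S^t|} \sum_{i \in S^t}
          \nabla f_i(\theta^{(t)}) \nabla f_i(\theta^{(t)})^\top ,
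\]
respectively. Here $J_i$ is the Jacobian of the network output for data point
$i$, and $H_i \succeq 0$ is the Hessian of the loss with respect to that
output. The only property of these formulas that we use is that $B_t$ is
symmetric and $B_t \succeq 0$, as in \cite{rg}. In particular, everything
below holds for every realization of the mini-batches.

\subsection{Damping}

The damping parameter is $\lambda_t = \lm^{(t)} + \tau$, where $\tau > 0$ is
fixed, and the trial step $p_t$ solves
\begin{align}
    (B_t + \lambda_t I)\, p_t = - g_t .
    \label{eq_step}
\end{align}
The model $m_t(p) = f(\theta^{(t)}) + g_t^\top p + \frac12 p^\top B_t p$
defines the predicted reduction and the reduction ratio,
\begin{align}
    q_t = m_t(0) - m_t(p_t),
    \qquad
    \rho_t = \frac{f(\theta^{(t)}) - f(\theta^{(t)} + p_t)}{q_t},
    \label{eq_ratio}
\end{align}
and the ratio drives the update
\begin{align}
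    \lm^{(t+1)} =
    \begin{cases}
        \boost \cdot \lm^{(t)} & \text{if } \rho_t < \epsilon, \\
        \drop \cdot \lm^{(t)}  & \text{if } \rho_t > 1 - \epsilon, \\
        \lm^{(t)}              & \text{otherwise.}
    \end{cases}
    \label{eq_update}
\end{align}

\section{Algorithm for the Semi-Stochastic Methods}

Algorithm \ref{algo} is Algorithm 1 of \cite{rg} with the choices made in
their theorem: a full gradient, a unit learning rate, and an acceptance
threshold $\eta$.\footnote{The positivity of $\lm^{(0)}$ and $\drop$ is
implicit in \cite{rg}, whose proof also needs $\lm^{(t)} > 0$. The theorem
fails if $\lm^{(0)} = 0$: for the NG method with $N = 1$,
$f(\theta) = \theta^2/2$, $\theta^{(0)} = 1/2$ and $\tau = 1/4$, every trial
step equals $-1$ and is rejected.}
If $g_t = 0$, then $\rho_t$ is undefined and the method stops. In that case we
regard $\theta^{(t)}$ and $\lambda_t$ as constant from then on.

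\begin{algorithm}[ht]
    \caption{Semi-stochastic Gauss-Newton / Natural Gradient method \cite{rg}}
    \label{algo}
    \begin{algorithmic}[1]
        \STATE {\bf Parameters:} $\theta^{(0)}$, \ $\lm^{(0)} > 0$, \ $\tau > 0$,
        \ $0 < \eta < \epsilon < \frac12$, \ $0 < \drop < 1 < \boost$
        \FOR {$t = 0, 1, 2, \dots$}
            \STATE Evaluate $g_t$, and stop if $g_t = 0$
            \STATE Draw $S^t$, and obtain $p_t$ and $\rho_t$ from
            (\ref{eq_step}) and (\ref{eq_ratio})
            \STATE If $\rho_t \ge \eta$, \emph{accept}:
            $\theta^{(t+1)} = \theta^{(t)} + p_t$.
            Otherwise, \emph{reject}: $\theta^{(t+1)} = \theta^{(t)}$
            \STATE Obtain $\lm^{(t+1)}$ from (\ref{eq_update})
        \ENDFOR
    \end{algorithmic}
\end{algorithm}

\section{Convergence}
\label{section_convergence}

The assumptions are those of \cite{rg}:

\begin{assumption}
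    \label{ass_B}
    $\|B_t\| \le \beta$ for all $t$.
\end{assumption}

\begin{assumption}
    \label{ass_f}
    $\|\nabla^2 f(\theta)\| \le \beta_1$ for all $\theta$.
\end{assumption}

Whenever $g_t \neq 0$, substituting (\ref{eq_step}) into
$q_t = - g_t^\top p_t - \frac12 p_t^\top B_t p_t$ gives
\begin{align}
    q_t = \tfrac12\, p_t^\top B_t p_t + \lambda_t \|p_t\|^2
        \ge \lambda_t \|p_t\|^2 > 0 .
    \label{eq_pred}
\end{align}
Our first use of (\ref{eq_pred}) shows that the damping can increase only
while it is below $\beta_1$.

\begin{lemma}
    \label{lemma_damping}
    If Assumption \ref{ass_f} holds, then
    $\lambda_t \le \Lambda := \max\{\lambda_0, \ \boost \cdot \beta_1\}$
    for all $t$.
\end{lemma}

\begin{proof}
It suffices to show that $\lambda_{t+1} \le \Lambda$ whenever
$\lambda_{t+1} > \lambda_t$. In that case $\rho_t < \epsilon < \frac12$, so
\[
    \lambda_t \|p_t\|^2
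    \le q_t
    < 2 (1 - \rho_t)\, q_t
    = 2 \big( f(\theta^{(t)} + p_t) - m_t(p_t) \big)
    \le \beta_1 \|p_t\|^2 ,
\]
where the last step uses Taylor's theorem and $B_t \succeq 0$. Hence
$\lambda_{t+1} \le \boost \cdot \lambda_t < \boost \cdot \beta_1 \le \Lambda$.
\end{proof}

Our second use of (\ref{eq_pred}) gives the theorem.

\begin{theorem}
    \label{theorem_main}
    Let Assumptions \ref{ass_B} and \ref{ass_f} hold, and let $f$ be bounded
    below. Then the values $f(\theta^{(t)})$ in Algorithm \ref{algo} have a
    finite limit $f_\infty$, and
    \begin{align}
        \|g_t\|^2 \le \frac{(\beta + \Lambda)^2}{\eta \tau}
        \big( f(\theta^{(t)}) - f_\infty \big)
        \qquad \text{for all } t .
        \label{eq_main}
    \end{align}
    In particular, $\lim_{t \to \infty} \|g_t\| = 0$.
\end{theorem}

\begin{proof}
An accepted step lowers $f$ by at least $\eta q_t > 0$, so $f(\theta^{(t)})$ is
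non-increasing and has a finite limit $f_\infty$. Fix $t$ with $g_t \ne 0$.
A rejection leaves the iterate in place and, as $\eta < \epsilon$, multiplies
$\lm > 0$ by $\boost > 1$. By Lemma \ref{lemma_damping} this cannot go on
forever, so there is a first accepted iteration $s \ge t$. Then
$g_t = g_s = -(B_s + \lambda_s I)\, p_s$ with
$\tau \le \lambda_s \le \Lambda$, and
\[
    f(\theta^{(t)}) - f_\infty
    \ge \eta\, q_s
    \ge \eta \tau \|p_s\|^2
    \ge \frac{\eta \tau}{(\beta + \Lambda)^2} \|g_t\|^2 . \qedhere
\]
\end{proof}

\section{Discussion of the Proof}

The proof is now complete, and nothing in this section is needed for it.

\subsection{Comparison Between Proofs}

The following table lists the steps of the proof in \cite{rg} and what becomes
of them. There, $\Delta_t = \|p_t\|$ plays the role of a TR radius.

\begin{center}
\begin{tabular}{ll}
    \toprule
    Step in \cite{rg} & In Section \ref{section_convergence} \\
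    \midrule
    $q_t \ge \lambda_t \|p_t\|^2$ & kept \\
    Cauchy-type lemma $q_t \ge c_1 \|g_t\| \Delta_t$ & removed \\
    Bound on $\lambda_t$ via $|\rho_t - 1|$, from both assumptions
        & one-sided, from Assumption \ref{ass_f} alone \\
    Smallest eigenvalue of $(B_t + \lambda_t I)^{-1}$ & removed \\
    Cauchy-Schwarz, to pass from $\|g_t\| \Delta_t$ to $\|g_t\|^2$ & removed \\
    Rejections cannot go on forever & kept \\
    Limit over accepted iterations, then over all iterations
        & replaced by the single bound (\ref{eq_main}) \\
    \bottomrule
\end{tabular}
\end{center}

The reason for the saving is as follows. In a TR method, a step can be short
either because the gradient is small or because the radius is small, and the
Cauchy-type bound keeps track of both possibilities. For an LM step with
bounded damping only the first possibility exists, since (\ref{eq_step}) gives
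$\|g_t\| \le (\beta + \Lambda) \|p_t\|$. This is our only use of Assumption
\ref{ass_B}, which enters the proof in \cite{rg} three times.

\subsection{Weaker Hypotheses}

Because each assumption is used once, three separate extensions can be read
off from the proof.

{\bf Smoothness.} Assumption \ref{ass_f} serves only to give
$f(\theta + p) \le f(\theta) + \nabla f(\theta)^\top p + \frac{\beta_1}{2} \|p\|^2$.
Hence Theorem \ref{theorem_main} holds with this inequality in place of
Assumption \ref{ass_f}, and $f$ need only be differentiable once.

{\bf No fixed damping.} Let $G_s = B_s + \lambda_s I$. From
$0 \prec G_s \preceq (\beta + \Lambda) I$ and the identity in (\ref{eq_pred}),
\[
    \|g_s\|^2 = p_s^\top G_s^2\, p_s
    \le (\beta + \Lambda)\, p_s^\top G_s p_s
    \le 2 (\beta + \Lambda)\, q_s .
\]
Using this in the last line of the proof gives (\ref{eq_main}) with the
constant $2(\beta + \Lambda)/\eta$, and also covers $\tau = 0$.

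{\bf Inexact steps.} Suppose that, instead of (\ref{eq_step}), the residual
$r_t = G_t p_t + g_t$ satisfies $r_t^\top p_t = 0$ and
$\|r_t\| \le \kappa \|g_t\|$ for a fixed $\kappa < 1$. This is the case for the
conjugate gradient method started at zero and stopped at relative residual
$\kappa$. The first condition preserves the identity in (\ref{eq_pred}), and
the second gives $(1 - \kappa) \|g_t\| \le \|G_t p_t\|$. Hence Theorem
\ref{theorem_main} holds with its constant divided by $(1 - \kappa)^2$.

\section{Summary and Future Research Directions}

We derived the convergence theorem of Ren and Goldfarb from two applications of
the inequality $q_t \ge \lambda_t \|p_t\|^2$, and obtained a bound on the
gradient that is valid at every iteration. Like the original proof, ours
requires exact values of $f$ and $\nabla f$. In the fully stochastic method
the loss need not decrease monotonically, and it would be interesting to know
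under what sampling conditions a version of (\ref{eq_main}) holds in
expectation.

\end{document}
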